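\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Limits of Diagonal Scaling for Krylov Moment Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each iteration of Kalantari's {\it Centering Triangle Algorithm} (CTA) of order $t$ solves a system with the $t\times t$ moment matrix $M=(r^TH^{i+j}r)$, where $H$ is symmetric positive semidefinite and $Hr\neq0$. Kalantari proposed scaling $M$ to doubly stochastic form and left open what this achieves. We give sharp bounds for this scaling and for the best possible one.

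Suppose the ratio of the largest to the smallest positive eigenvalue of $H$ is at most $\kappa$, where $\kappa>1$. We prove that for every positive diagonal $D$ and $1\le k<t$, the eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $DMD$ satisfy
$$\sigma_{k+1}\le 4\exp\bigg(-\frac{\pi^2k^2}{(t-1)\ln\kappa+4k}\bigg)\sigma_1 .$$
Neither the leading factor $4$ nor the constant $\pi^2$ can be improved. More precisely, for fixed $\kappa$ and $\varepsilon\in(0,1)$, the largest $\varepsilon$-rank of $DMD$ over all $H$, $r$ and $D$ is
$$\frac1\pi\sqrt{t\,\mu(\varepsilon)\ln\kappa}+O(1),$$
where $\mu$ is the Gr\"otzsch modulus. Thus the $O(\ln t)$ bound of Beckermann and Townsend on the numerical rank of $M$ does not survive scaling, and we determine its replacement up to an additive constant. We also show that the least possible condition number of $DMD$ is the reciprocal of a Zolotarev number.

The doubly stochastic scaling brings every ratio $\sigma_{k+1}/\sigma_1$ within a factor $t/2$ of its optimum. This factor is sharp for the condition number when $\kappa$ is unrestricted. For fixed $\kappa$ and $\varepsilon<1/4$, we construct systems on which this scaling raises the $\varepsilon$-rank from $O(\ln t)$ to order $\sqrt t$.
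\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

This article studies how much a diagonal scaling can do for the small linear system solved in each iteration of the {\it Centering Triangle Algorithm} (CTA) of Kalantari \cite{Kal}. To solve $Ax=b$, CTA works with a symmetric positive semidefinite (PSD) matrix $H$, which is $AA^T$ in general and may be $A$ when $A$ is PSD. Given an order $t$ and a residual $r$ with $Hr\ne0$, it moves to $F_t(r)=r-\sum_{i=1}^t\alpha_iH^ir$. The coefficients come from the {\it auxiliary system}
\begin{equation}\label{aux}
M_t(r)\alpha=(\phi_1,\dots,\phi_t)^T,\qquad M_t(r)=(\phi_{i+j})_{i,j=1}^t,\qquad \phi_j=r^TH^jr .
\end{equation}
The Hankel matrix $M=M_t(r)$ is the Gram matrix of $Hr,\dots,H^tr$. Such moment matrices also occur in $s$-step Krylov methods \cite{CG}. As in \cite{Kal}, $\kappa^+(H)$ is the largest eigenvalue of $H$ divided by its smallest positive one.

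The iteration bound of \cite{Kal} improves with the order, and it becomes $O(\sqrt{\kappa^+}\ln\varepsilon^{-1})$ for $t\approx\sqrt{\kappa^+}$. High orders are therefore attractive if (\ref{aux}) can be solved accurately. Since $M$ has positive entries, there is a unique positive diagonal $D$ for which $DMD$ is doubly stochastic. Kalantari \cite[Subsection 4.1]{Kal} suggests this scaling as a preconditioner and leaves its effect on conditioning as an open question. We measure the effect of a scaling on the whole spectrum.

\begin{definition}
For a nonzero matrix $X$ with singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, let $\gamma_k(X)=\sigma_{k+1}(X)/\sigma_1(X)$. Given $\varepsilon\in(0,1)$, the {\it $\varepsilon$-rank} $\rank_\varepsilon(X)$ is the number of singular values larger than $\varepsilon\sigma_1(X)$. If $X$ is $t\times t$, then $\cond(X)=1/\gamma_{t-1}(X)$.
\end{definition}

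\begin{definition}\label{defS}
Given $t\ge2$ and $\kappa>1$, a {\it scaled auxiliary matrix} is a matrix $DM_t(r)D$, where $H$ is symmetric PSD of any order, $\kappa^+(H)\le\kappa$, $Hr\ne0$, and $D$ is positive diagonal. Taking extrema over all such matrices, we set
$$S_k(t,\kappa)=\sup\gamma_k(DMD)\quad(1\le k<t),\qquad R_\varepsilon(t,\kappa)=\max\,\rank_\varepsilon(DMD).$$
\end{definition}

An upper bound on $S_k$ or $R_\varepsilon$ is thus a limit on every scaling of every system, including the most favorable one.

The ill-conditioning of Vandermonde, Krylov and Hankel matrices has a long history. Exponential lower bounds on the condition number were proved by Gautschi and Inglese \cite{GI} and by Tyrtyshnikov \cite{Tyr}. Beckermann \cite{Be96,Be00} related the question to polynomial extremal problems. He showed that a real positive definite Hankel matrix of order $t\ge3$ has condition number at least $c^{t-1}/(16t)$, with $c\approx3.21$, and he also treated row-scaled Vandermonde matrices. For the rest of the spectrum, Beckermann and Townsend \cite{BT} used displacement structure and Zolotarev numbers to prove that every real PSD Hankel matrix $M$ of order $t$ satisfies
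\begin{equation}\label{BTrank}
\rank_\varepsilon(M)=O\big(\ln t\cdot\ln(2/\varepsilon)\big).
\end{equation}
These Hankel bounds do not apply to $DMD$, which is Hankel only when the diagonal of $D$ is a geometric progression. Even normalizing the vectors $H^jr$ to unit length generally destroys the structure.

Diagonal scaling has its own literature. Bauer \cite{Bauer} found the optimal two-sided scaling of a square matrix by Perron--Frobenius theory, and his result covers the spectral condition number of totally positive matrices. Hopf's inequality \cite{Hopf} bounds the second eigenvalue of a positive matrix uniformly over its scalings. These results concern the two ends of the spectrum. The {\it Jacobi scaling}, which makes the diagonal equal to one, has condition number within a factor $t$ of the optimum by van der Sluis \cite{vdS}, and at most the square of the optimum by Jambulapati et al.\ \cite{JLMST}. We know of no earlier sharp bounds for the intermediate eigenvalues, or the numerical rank, of arbitrarily scaled moment matrices.

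\subsection{Summary of the Results}

Throughout, $\tau=t-1$ and $L=\ln\kappa$. The results involve the {\it Gr\"otzsch modulus}
$$\mu(x)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-x^2})}{\mathcal K(x)},\qquad \mathcal K(x)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-x^2\sin^2\theta}} .$$
This is a decreasing bijection from $(0,1)$ to $(0,\infty)$. The unit disc slit along $[0,x]$ is conformally equivalent to the annulus $1<|\zeta|<e^{\mu(x)}$, and
\begin{equation}\label{mu}
\ln(1/x)<\mu(x)<\ln(4/x),\qquad \lim_{x\to0}\big(\mu(x)-\ln(4/x)\big)=0;
\end{equation}
see \cite[Chapter II]{LV}.

Section \ref{sec2} uses total positivity to convert a lower bound on $\gamma_k(DMD)$ into an exponential sum that alternates $k$ times. This removes $D$ from the problem. Section \ref{sec3} proves the central lemma, which bounds the number of such alternations.

Section \ref{sec4} contains the main results. Theorem \ref{thm1} states that
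$$\frac{\pi^2k^2}{\tau L+4k}\ \le\ \mu\big(S_k(t,\kappa)\big)\ <\ \frac{\pi^2k}{\lfloor\tau/k\rfloor L}.$$
For fixed $\kappa$ the two sides are asymptotically equal whenever $k=o(t)$. Theorem \ref{thm2} deduces the value of $R_\varepsilon(t,\kappa)$ with an error independent of $t$. Theorem \ref{thm3} gives the least condition number exactly. Unlike the first two theorems, it is a short consequence of classical results of Bauer and Zolotarev.

Section \ref{sec5} returns to the doubly stochastic scaling. By Theorem \ref{thm4}, each ratio $\gamma_k$ loses at most a factor $t/2$ against the best scaling, and at most a factor $4$ against the Jacobi scaling. Theorem \ref{thm5} constructs, for fixed $\kappa$ and $\varepsilon<1/4$, systems on which it attains an $\varepsilon$-rank of the optimal order $\sqrt t$.

\section{The Scaled Auxiliary Matrix and Total Positivity}\label{sec2}

Let $0<\lambda_1<\dots<\lambda_s$ be the positive eigenvalues of $H$ on whose eigenspaces $r$ has a nonzero projection, and let $w_1,\dots,w_s$ be the norms of these projections. With $D=\diag(d_1,\dots,d_t)$ we have
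\begin{equation}\label{fact}
DMD=K^TK,\qquad K=(w_i\lambda_i^jd_j)_{1\le i\le s,\ 1\le j\le t}.
\end{equation}
Hence $\gamma_k(DMD)=\gamma_k(K)^2$ if $k<s$, and $\gamma_k(DMD)=0$ otherwise.

\subsection{Classical Properties of Totally Positive Matrices}

A matrix is {\it strictly totally positive} (STP) if all its minors are positive. A Vandermonde matrix with increasing positive nodes is STP, hence so is $K$. We count the sign changes of a vector after deleting its zero entries. We write $J=\diag(1,-1,1,\dots)$, and we take absolute values and inequalities of vectors entrywise.

\begin{proposition}\label{TP}
Let $X$ be STP.

(1) The singular values of $X$ are positive and distinct. The left and right singular vectors belonging to $\sigma_{k+1}(X)$ each have exactly $k$ sign changes.

(2) If $X$ is square, $JX^{-1}J$ has positive entries. If $J\beta$ is an eigenvector of $X^TX$ with $\beta>0$, then its eigenvalue is the smallest one.
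\end{proposition}

\begin{proof}
(1): We use two classical theorems \cite[Chapters 3 and 5]{Pinkus}. First, multiplication by an STP matrix does not increase the number of sign changes. Second, by Gantmacher and Krein, a square STP matrix has distinct positive eigenvalues, and the eigenvector of the $(k+1)$-st largest has exactly $k$ sign changes. The smaller of $X^TX$ and $XX^T$ is STP by the Cauchy--Binet formula, which proves the claim for one of the singular vectors $u,v$. Since $Xv=\sigma_{k+1}u$ and $X^Tu=\sigma_{k+1}v$, the two have equally many sign changes.

(2): The first claim is Cramer's rule. It follows that $J(X^TX)^{-1}J$ has positive entries, so its positive eigenvector $\beta$ belongs to its largest eigenvalue.
\end{proof}

\subsection{Relating Singular Values to Alternations}

The next lemma groups the entries of singular vectors by sign, a device familiar from the theory of $n$-widths \cite{Widths}, and then applies Bauer's Perron vector argument \cite{Bauer}.

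\begin{lemma}\label{alt}
Let $K$ be an $s\times t$ STP matrix, let $1\le k<\min\{s,t\}$, and let $\eta=\gamma_k(K)\in(0,1)$. Then there are a nonzero $z\in\mathbb R^s$ and indices $j_0<\dots<j_k$ such that
$$(-1)^l(K^Tz)_{j_l}\ \ge\ \eta\,(K^T|z|)_{j_l},\qquad l=0,\dots,k.$$
\end{lemma}

\begin{proof}
Let $\sigma=\sigma_{k+1}(K)$, $Kv=\sigma u$ and $K^Tu=\sigma v$. By Proposition \ref{TP}, the support of $u$ splits into $k+1$ consecutive blocks on which $u$ has constant, alternating signs. Let $U$ be the matrix whose $l$-th column, $l=0,\dots,k$, is the restriction of $|u|$ to the $l$-th block, normalized to unit length. Define $Y$ from $v$ in the same way. Both matrices have orthonormal nonnegative columns, and $u=\pm UJ\alpha$, $v=\pm YJ\beta$ for some $\alpha,\beta>0$.

Set $X=U^TKY$, so that $\|X\|\le\sigma_1(K)$. Since the blocks are ordered, multilinearity expresses each minor of $X$ as a positive combination of minors of $K$. Thus $X$ is STP. Also $XJ\beta=\pm\sigma J\alpha$ and $X^TJ\alpha=\pm\sigma J\beta$, with the same sign. Hence $X^TXJ\beta=\sigma^2J\beta$, and Proposition \ref{TP} gives $\|X^{-1}\|=1/\sigma$.

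The matrix $(JX^{-T}J)X^T$ has positive entries. Let $\rho$ be its Perron root and $c>0$ its Perron vector. Then $\rho\le\|X^{-1}\|\|X\|\le1/\eta$, so
$$JX^TJc=\rho^{-1}X^Tc\ge\eta X^Tc.$$
Take $z=UJc$, for which $|z|=Uc$. The $l$-th entry of the last inequality reads
$$\sum_jY_{jl}\Big((-1)^l(K^Tz)_j-\eta\,(K^T|z|)_j\Big)\ge0 .$$
So the expression in parentheses is nonnegative for some $j_l$ in the $l$-th block of $v$.
\end{proof}

For the examples we need a converse in the square case. It is a special case of Bauer's theorem, and we include the proof.

\begin{lemma}\label{bauer}
Let $V$ be an STP matrix of order $k+1$. Suppose $VJc=\eta JVc$, where $c>0$ and $\eta>0$. Then there are positive diagonal matrices $W,D$ with $\gamma_k(WVD)=\eta$.
\end{lemma}

\begin{proof}
The positive matrix $N=JV^{-1}JV$ satisfies $Nc=c/\eta$, so its Perron root is $1/\eta$. The positive matrix $JV^{-T}JV^T=(VNV^{-1})^T$ has the same Perron root. Hence there is $y>0$ with $V^TJy=\eta JV^Ty$. Define $W,D$ by $W^2Vc=y$ and $D^2V^Ty=c$. With $K=WVD$ and $v=D^{-1}c$ we get
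$$K^TKv=DV^Ty=v,\qquad K^TKJv=\eta DV^TJy=\eta^2Jv .$$
Since $v>0$, the largest eigenvalue of $K^TK$ is $1$. By Proposition \ref{TP} the smallest is $\eta^2$.
\end{proof}

\section{An Auxiliary Lemma on Exponential Sums}\label{sec3}

\begin{lemma}\label{main}
Let $x_1<\dots<x_s$ be real with $x_s-x_1\le L$, let $z\in\mathbb R^s$ be nonzero, and set
$$f(y)=\sum_iz_ie^{x_iy},\qquad g(y)=\sum_i|z_i|e^{x_iy}.$$
Let $k\ge1$ and $0<\eta<1$. Suppose $(-1)^lf(y_l)\ge\eta g(y_l)$ at real points $y_0<\dots<y_k$ with $y_k-y_0\le\tau$. Here $L$ and $\tau$ may be any positive numbers. Then
$$\mu(\eta^2)\ge\frac{\pi^2k^2}{\tau L+4k}.$$
\end{lemma}

The ratio $f/g$ crosses every level $c\in(-\eta,\eta)$ at least $k$ times. We count these crossings by Jensen's formula and then average over $c$. Jensen's formula is a standard way to count zeros of exponential sums (see e.g.\ \cite{PW}), and averaging it over levels is the idea behind Cartan's identity \cite[Chapter 1]{Hayman}. The sharp constant comes from averaging with a Green equilibrium measure, against a majorant that depends on the level. We first collect the facts needed.

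\subsection{Potentials in the Strip and in the Disc}

Define
$$G(y)=\ln\coth\frac{\pi|y|}4,\qquad P(y)=\frac1{2\cosh(\pi y/2)},\qquad Q(y)=\int_0^\infty uP(|y|+u)\,du .$$
The function $\tanh(\pi\zeta/4)$ maps the strip $|\mathrm{Im}\,\zeta|<1$ onto the unit disc. On the real axis, $G$ is the Green function of the strip and $P$ is its Poisson kernel for equal data on the two edges. The kernel $P$ is a probability density with mean $0$ and variance $1$.

\begin{proposition}\label{pot}
(1) Let $h$ be entire with $\ln|h(\zeta)|\le\chi(\mathrm{Re}\,\zeta)$, where $\chi$ is Lipschitz. If $h$ vanishes at distinct real points $\xi_1,\dots,\xi_k$, then for real $y$ with $h(y)\ne0$,
$$\sum_{l=1}^kG(y-\xi_l)\le(P*\chi)(y)-\ln|h(y)| .$$

(2) Let $\nu$ be Lebesgue measure on $[0,\tau]$ plus point masses $2/\pi$ at $0$ and at $\tau$. Then
$$\int G(y-\xi)\,d\nu(y)\ge\pi\quad(0<\xi<\tau),\qquad \int Q(y-\xi)\,d\nu(y)\le\frac12\quad(\xi\in\mathbb R).$$

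(3) For $0<\eta<1$ there is a probability measure $\omega$ on $[-\eta,\eta]$, without atoms, such that
$$\int\ln\Big|\frac{1-cx}{x-c}\Big|\,d\omega(c)\le\frac12\mu(\eta^2),\qquad -1\le x\le1 .$$
\end{proposition}

\begin{proof}
(1): The product $b(\zeta)=\prod_l\tanh(\pi(\zeta-\xi_l)/4)$ has modulus one on the edges of the strip, and its modulus tends to one at both ends. The Poisson extension of $\chi$ from the two edges differs from $\chi(\mathrm{Re}\,\zeta)$ by a bounded function. So $\ln|h/b|$ minus this extension is subharmonic, bounded above, and nonpositive on the edges. By the Phragm\'en--Lindel\"of principle it is nonpositive at $y$.

(2): The expansion $G(y)=2\sum_{j\ \mathrm{odd}}j^{-1}e^{-j\pi|y|/2}$ gives $\int_{\mathbb R}G=\pi$, and $\int_y^\infty G\le\frac2\pi G(y)$ for $y>0$. The two point masses therefore contribute at least as much as the two missing tails. This proves the first inequality.

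Next, $\int_{\mathbb R}Q=\frac12\int_{\mathbb R}u^2P(u)\,du=\frac12$. The function $e^{\pi y/2}Q(y)$ is nondecreasing on $y\le0$ because $Q$ is, and on $y\ge0$ because $e^{\pi y/2}P(y)$ is. Hence $\int_y^\infty Q\ge\frac2\pi Q(y)$ for all real $y$, and by symmetry $\int_{-\infty}^yQ\ge\frac2\pi Q(y)$. This time the point masses contribute at most as much as the missing tails, which proves the second inequality.

(3): Take the Green equilibrium measure of $[-\eta,\eta]$ in the unit disc \cite[Section II.5]{ST}. It has finite energy, hence no atoms. Its Green potential, the displayed integral, is everywhere at most the conformal modulus of the disc slit along $[-\eta,\eta]$. The map $\zeta\mapsto\zeta^2$ makes this ring a two-sheeted cover of the disc slit along $[0,\eta^2]$, so the modulus is $\mu(\eta^2)/2$.
\end{proof}

\subsection{Counting the Alternations}

\begin{proof}[Proof of Lemma \ref{main}]
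Translating $y$ multiplies each $z_i$ by a positive number, so we may assume that all $y_l$ lie in $[0,\tau]$. Put $Y=\mu(\eta^2)$.

For $|c|<\eta$ let $h_c=f-cg$. This function changes sign between $y_{l-1}$ and $y_l$. Let $\xi_l(c)$ be its first zero there. It is monotone in $c$, hence measurable. Since $\big|z_i-c|z_i|\big|=|z_i|-cz_i$, we have
$$\ln|h_c(\zeta)|\le\chi_c(\mathrm{Re}\,\zeta),\qquad \chi_c=\ln(g-cf).$$
Here $g-cf$ is a nonzero combination of the $e^{x_iy}$ with nonnegative coefficients. Thus $\chi_c$ is smooth and convex, and $x_1\le\chi_c'\le x_s$. In particular $\int_{\mathbb R}\chi_c''\le L$. Since $P$ is an even probability density, Taylor's formula with integral remainder gives $P*\chi_c=\chi_c+Q*\chi_c''$.

Write $x(y)=f(y)/g(y)\in[-1,1]$. Part (1) of Proposition \ref{pot} now states that, for $c\ne x(y)$,
\begin{equation}\label{jensen}
\sum_{l=1}^kG(y-\xi_l(c))\ \le\ (Q*\chi_c'')(y)+\ln\bigg|\frac{1-c\,x(y)}{x(y)-c}\bigg| .
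\end{equation}
All terms are nonnegative, and for each $y$ the excluded level has $\omega$-measure zero. Integrate (\ref{jensen}) with respect to $d\nu(y)\,d\omega(c)$. By part (2), the left side gives at least $\pi k$ and the first term on the right at most $L/2$. By part (3), the second term gives at most $Y/2$ times the mass of $\nu$. Therefore
\begin{equation}\label{count}
\pi k\le\frac L2+\frac Y2\Big(\tau+\frac4\pi\Big).
\end{equation}

For any $a>0$, replacing $x_i$ by $ax_i$ and $y_l$ by $y_l/a$ preserves the hypotheses, with $(aL,\tau/a)$ in place of $(L,\tau)$. Taking $a=\sqrt{Y\tau/L}$ in (\ref{count}) gives
$$\pi k\le\sqrt{Y\tau L}+2Y/\pi .$$
If $\pi k\ge2Y/\pi$, then $\pi^2k^2-4kY\le(\pi k-2Y/\pi)^2\le Y\tau L$, as claimed. Otherwise $Y>\pi^2k/2$, which is stronger than the claim.
\end{proof}

\section{The Limits of Diagonal Scaling}\label{sec4}

We use Zolotarev's solution of his third problem for two symmetric intervals. It also provides the optimal parameters of the ADI iteration; see \cite{Akh,Wach}, and \cite[Section 3]{BT} for formula (\ref{Z}).

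\begin{proposition}[Zolotarev]\label{zol}
For $\kappa>1$ and $k\ge1$ define $Z_k(\kappa)\in(0,1)$ by
\begin{equation}\label{Z}
\mu(Z_k(\kappa))=\frac{\pi^2k}{\mu(1/\kappa)} .
\end{equation}
There is a polynomial $p(x)=\prod_{j=1}^k(p_j-x)$, with all $p_j\in(1,\kappa)$, such that $|p(x)/p(-x)|\le Z_k(\kappa)^{1/2}$ on $[1,\kappa]$. Moreover, $p(x_i)/p(-x_i)=(-1)^iZ_k(\kappa)^{1/2}$ at some points $1=x_0<\dots<x_k=\kappa$. \qed
\end{proposition}

\subsection{Decay of the Eigenvalues}

\begin{theorem}\label{thm1}
Let $\kappa>1$, $1\le k<t$, and $q=\lfloor\tau/k\rfloor$.

(i) We have $\mu(S_k(t,\kappa))\ge\pi^2k^2/(\tau L+4k)$. In particular, every scaled auxiliary matrix satisfies
\begin{equation}\label{decay}
\gamma_k(DMD)\le4\exp\bigg(-\frac{\pi^2k^2}{\tau L+4k}\bigg).
\end{equation}

(ii) We have $S_k(t,\kappa)\ge Z_k(\kappa^q)$. In particular, $\mu(S_k(t,\kappa))<\pi^2k/(qL)$.

(iii) If $\kappa$ is fixed, $t\to\infty$, and $\pi^2k^2/(t\ln\kappa)\to x\in(0,\infty)$, then $S_k(t,\kappa)\to\mu^{-1}(x)$. Consequently, in (\ref{decay}) the leading factor $4$ cannot be lowered, and $\pi^2$ cannot be raised even at the cost of a larger constant factor.
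\end{theorem}

\begin{proof}
(i): Let $K$ be as in (\ref{fact}). We may assume $k<s$, so that $\gamma_k(DMD)=\eta^2$ with $\eta=\gamma_k(K)$. Take $z$ and $j_0<\dots<j_k$ from Lemma \ref{alt}, and set
$$f(y)=\sum_iz_iw_ie^{y\ln\lambda_i},\qquad g(y)=\sum_i|z_i|w_ie^{y\ln\lambda_i}.$$
Then $(K^Tz)_j=d_jf(j)$ and $(K^T|z|)_j=d_jg(j)$, so $(-1)^lf(j_l)\ge\eta g(j_l)$. Since $j_k-j_0\le\tau$ and $\ln\lambda_s-\ln\lambda_1\le L$, Lemma \ref{main} gives the bound on $\mu(\eta^2)$. It passes to the supremum because $\mu$ is continuous and decreasing. Inequality (\ref{decay}) follows from (\ref{mu}).

(ii): Apply Proposition \ref{zol} on $[1,\kappa^q]$. The zeros of $p$ are positive, so $p(x)=\sum_{j=0}^k(-1)^jc_jx^j$ with $c>0$. For $V=(x_i^j)_{i,j=0}^k$, the alternation property says $VJc=\eta JVc$ with $\eta^2=Z_k(\kappa^q)$. Lemma \ref{bauer} gives positive diagonal $W$ and $D'$ with $\gamma_k(WVD')=\eta$.

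Let $H$ be diagonal with entries $\lambda_i=x_i^{1/q}\in[1,\kappa]$, and let $r_i=W_{ii}/\lambda_i$, for $i=0,\dots,k$. The principal submatrix of $M_t(r)$ on the indices $1,1+q,\dots,1+kq\le t$ is $V^TW^2V$. Let $D$ agree with $D'$ on these indices, and let its other diagonal entries tend to zero. Then $\gamma_k(DMD)\to\eta^2$. The second claim follows from (\ref{Z}), since $\mu(\kappa^{-q})>qL$.

(iii): Here $k=O(\sqrt t)$ and $\tau-k<kq\le\tau$, so the bounds in (i) and (ii) both tend to $x$. The last claims follow because $\mu^{-1}(x)\sim4e^{-x}$ as $x\to\infty$, by (\ref{mu}).
\end{proof}

\begin{example}
An elementary system already reaches the limit in (iii). Put $h=qL/k$ and, for $i,j=0,\dots,k$,
$$H=\diag(\kappa^{i/k}),\qquad r_i=\kappa^{-i/k}e^{-hi^2/2},\qquad d_{1+qj}=e^{-hj^2/2},$$
with the other entries of $D$ tending to zero. The surviving columns of $K$ form the Toeplitz matrix $(e^{-h(i-j)^2/2})$. Its eigenvalues lie between the extreme values $\theta_4=\sum_{j\in\mathbb Z}(-1)^je^{-hj^2/2}$ and $\theta_3=\sum_{j\in\mathbb Z}e^{-hj^2/2}$ of its symbol. In the limit, $\gamma_k(DMD)\ge\theta_4^2/\theta_3^2$. Jacobi's formula for the complementary elliptic modulus gives $\mu(\theta_4^2/\theta_3^2)=\pi^2/h=\pi^2k/(qL)$.
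\end{example}

\begin{remark}
In these examples $H$ has order $k+1$, so $M$ is singular when $k+1<t$. This is inessential. Adding further eigenvalues in $[1,\kappa]$, with small components of $r$, makes $M$ invertible and changes it arbitrarily little.
\end{remark}

\subsection{The Largest Numerical Rank}

\begin{theorem}\label{thm2}
For all $t\ge2$, $\kappa>1$ and $\varepsilon\in(0,1)$,
$$-\frac{\mu(\varepsilon)\ln\kappa}{2\pi^2}\ \le\ R_\varepsilon(t,\kappa)-\frac1\pi\sqrt{(t-1)\,\mu(\varepsilon)\ln\kappa}\ \le\ 1+\frac{4\mu(\varepsilon)}{\pi^2}.$$
\end{theorem}

\begin{proof}
Put $Y=\mu(\varepsilon)$ and $k_*=\sqrt{\tau LY}/\pi$. Suppose a scaled auxiliary matrix has $\varepsilon$-rank $k+1\ge2$. Then $S_k(t,\kappa)>\varepsilon$, and Theorem \ref{thm1}(i) gives $k(k-4Y/\pi^2)<k_*^2$. Hence $k<k_*+4Y/\pi^2$, which proves the upper bound.

Let $k_0\in(0,\tau)$ be the positive root of $\pi^2k_0^2=(\tau-k_0)LY$. The quadratic formula gives $k_0\ge k_*-LY/(2\pi^2)$. Let $k=\lfloor k_0\rfloor$. If $k\ge1$, then $kq>\tau-k$ and Theorem \ref{thm1}(ii) give
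$$\mu(S_k(t,\kappa))<\frac{\pi^2k^2}{(\tau-k)L}\le Y .$$
Thus $S_k(t,\kappa)>\varepsilon$ and $R_\varepsilon(t,\kappa)\ge k+1>k_0$. If $k=0$, the last inequality is trivial.
\end{proof}

\begin{remark}
By (\ref{fact}), both theorems are also statements about Krylov bases. For fixed $\kappa$ and $\varepsilon$, the largest $\varepsilon$-rank of $[d_1Hr,\dots,d_tH^tr]$, over all $H,r,D$ as in Definition \ref{defS}, is $\pi^{-1}\sqrt{t\,\mu(\varepsilon^2)\ln\kappa}+O(1)$. The upper bound covers, in particular, the normalized iterates of the power method.
\end{remark}

\subsection{The Least Condition Number}

\begin{theorem}\label{thm3}
Let $t\ge2$, $\kappa>1$ and $Z=Z_{t-1}(\kappa)$.

(i) The minimum of $\cond(DMD)$ over all scaled auxiliary matrices is attained and equals
$$\frac1Z\ \ge\ \frac14\exp\bigg(\frac{\pi^2(t-1)}{\ln(4\kappa)}\bigg).$$

(ii) For all $H,r$ as in Definition \ref{defS}, relative changes of size at most $Z$ in the moments $\phi_j$ can make $M_t(r)$ singular.
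\end{theorem}

\begin{proof}
(i): Take $p$ from Proposition \ref{zol} with $k=t-1$, and write $p(-x/\lambda_1)=\sum_{j=1}^tc_jx^{j-1}$. Then
\begin{equation}\label{flip}
(Jc)^TM(Jc)=\sum_iw_i^2\lambda_i^2\,p(\lambda_i/\lambda_1)^2\le Z\sum_iw_i^2\lambda_i^2\,p(-\lambda_i/\lambda_1)^2=Z\,c^TMc .
\end{equation}
The vectors $D^{-1}Jc$ and $D^{-1}c$ have equal norms. Comparing their Rayleigh quotients for $DMD$ gives $\gamma_{t-1}(DMD)\le Z$. The construction in Theorem \ref{thm1}(ii) attains this value, since for $k=t-1$ it involves no limit. The estimate of $1/Z$ follows from (\ref{mu}) and (\ref{Z}).

(ii): Replacing $\phi_j$ by $(1-(-1)^ju)\phi_j$ replaces $M$ by $M-uJMJ$. The smallest eigenvalue of this matrix is nonnegative at $u=0$, and by (\ref{flip}) it is nonpositive at $u=Z$. So it vanishes for some $u\in[0,Z]$.
\end{proof}

\begin{remark}
For $t\approx\sqrt{\kappa^+}$, the moments must therefore be known to $\Omega(\sqrt{\kappa^+}/\ln\kappa^+)$ digits merely to guarantee that (\ref{aux}) is nonsingular. For instance, if $\kappa^+=10^6$ and $t=1000$, every diagonal scaling of every auxiliary matrix has condition number above $10^{280}$. This does not affect the exact-arithmetic bounds of \cite{Kal}, nor the computation of $F_t(r)$ in another basis, such as the Lanczos basis.
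\end{remark}

\section{The Doubly Stochastic Scaling}\label{sec5}

In this section $B$ is the doubly stochastic scaling of $M=M_t(r)$, $C$ is its Jacobi scaling, and $\one$ is the vector of ones. Note that $\sigma_1(B)=1$.

\subsection{Comparison with Other Scalings}

\begin{theorem}\label{thm4}
Let $H$ be symmetric PSD, $Hr\ne0$, and $1\le k<t$.

(i) For every positive diagonal $D$, $\gamma_k(B)\ge(2/t)\,\gamma_k(DMD)$.

(ii) $\gamma_k(B)\ge\gamma_k(C)/4$.

(iii) For each $t\ge2$, the supremum of $\cond(B)/\inf_D\cond(DMD)$ over all invertible $M_t(r)$, with no restriction on $\kappa^+(H)$, equals $t/2$.
\end{theorem}

\begin{proof}
(i): Write $DMD=\Delta B\Delta$ with $\Delta$ positive diagonal, and normalize so that $\sigma_1(\Delta B\Delta)=1$. Since $B$ is PSD and $B\one=\one$, we have $B\succeq\one\one^T/t$. Hence $\|\Delta\one\|^2\le t$.

Let $v$ lie in the $(t-k)$-dimensional space spanned by orthonormal eigenvectors of $B$ for $\sigma_{k+1}(B),\dots,\sigma_t(B)$. The entries of $v$ sum to zero, so $\|v\|_\infty\le\|v\|_1/2$. With the Cauchy--Schwarz inequality this gives
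$$2\|v\|^2\le\|v\|_1^2\le\|\Delta\one\|^2\|\Delta^{-1}v\|^2\le t\|\Delta^{-1}v\|^2 .$$
Thus $x=\Delta^{-1}v$ satisfies $x^T\Delta B\Delta x=v^TBv\le\frac t2\sigma_{k+1}(B)\|x\|^2$. The Courant--Fischer theorem completes the proof.

(ii): Write $B=\Delta C\Delta$ with $\Delta=\diag(\delta_j)$. By (\ref{fact}) and the Cauchy--Binet formula, the $2\times2$ minors of $C$ are nonnegative. As $C_{jj}=1$, it follows that $C_{il}\le C_{ij}C_{jl}$ whenever $j$ lies between $i$ and $l$. Therefore
$$\Big(\sum_{j\ge i}C_{ij}\delta_j\Big)^2\le2\sum_{j\ge i}\sum_{l\ge j}C_{ij}C_{il}\delta_j\delta_l\le2\sum_{j\ge i}C_{ij}^2\sum_lB_{jl}=2\sum_{j\ge i}C_{ij}^2 .$$
The same estimate holds for the sum over $j<i$. Since the $i$-th row of $B$ sums to one,
$$\delta_i^{-2}=\Big(\sum_jC_{ij}\delta_j\Big)^2\le4(C^2)_{ii}\le4\sigma_1(C).$$
Hence $\sigma_{k+1}(B)\ge\sigma_{k+1}(C)\min_i\delta_i^2\ge\gamma_k(C)/4$.

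(iii): The upper bound is (i). For the lower bound, fix $0<\lambda_1<\dots<\lambda_t=1$, and choose $r$ so that $w_i^2\lambda_i^2=\theta^{t-i}$. Then $M=V^T\diag(\theta^{t-i})V$ with $V=(\lambda_i^{j-1})$. As $\theta\to0$,
$$M\to\one\one^T,\qquad \theta^{t-1}M^{-1}\to cc^T,$$
where $c$ is the first column of $V^{-1}$. This column is a multiple of the coefficient vector of $\prod_{i\ge2}(x-\lambda_i)$, so it has no zero entry.

The doubly stochastic scaling factors satisfy $d_i\sum_jd_j\to1$, so they all tend to $t^{-1/2}$. Thus $\theta^{t-1}\cond(B)\to t\|c\|^2$. On the other hand, $D^2=\diag(|c_j|)$ gives $\theta^{t-1}\cond(DMD)\to\|c\|_1^2$. Finally let $\lambda_{t-1}\to0$. The polynomial tends to $x^{t-2}(x-1)$, so $t\|c\|^2/\|c\|_1^2\to t/2$.
\end{proof}

\subsection{Raising the Numerical Rank by Doubly Stochastic Scaling}

The scalings in Theorem \ref{thm1}(ii) are tailored to one value of $k$. The doubly stochastic scaling reaches the same order of numerical rank without such tuning. The example is a truncated log-normal, or Stieltjes--Wigert, distribution.

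\begin{theorem}\label{thm5}
Fix $\kappa>1$ and $0<\varepsilon<1/4$. For each $t$ there are a positive definite $H$ of order $t+1$ with $\kappa^+(H)\le\kappa$, and a vector $r$, such that, as $t\to\infty$,
$$\rank_\varepsilon(M)=O(\ln t),\qquad \rank_\varepsilon(B)\ge\frac{1-o(1)}\pi\sqrt{t\,\ln\kappa\,\ln\frac1{4\varepsilon}} .$$
\end{theorem}

\begin{proof}
The first claim is (\ref{BTrank}). For the second, fix $L'\in(0,L)$ and $\varepsilon'\in(4\varepsilon,1)$. Put $a=L'/(4t)$, $\delta=(L-L')/2$ and $I=[-\delta,L'+\delta]$. Let $X$ be normal with mean $0$ and variance $2a$. Gauss quadrature with $t+1$ nodes, for the law of $e^X$ restricted to $X\in I$, gives a diagonal $H$ with spectrum in $e^I$ and a vector $r$ such that
$$\phi_j=\mathbb E\big[e^{jX};\,X\in I\big]=e^{aj^2}\,\mathbb P(X+2aj\in I),\qquad 0\le j\le2t .$$
The interval $I$ has length $L$, so $\kappa^+(H)\le\kappa$. Since $0\le2aj\le L'$, the probability above is at least $1-2e^{-\delta^2t/L'}$. As $C_{ij}=\phi_{i+j}/\sqrt{\phi_{2i}\phi_{2j}}$, it follows that $\|C-T\|\to0$, where $T=(e^{-a(i-j)^2})_{i,j=1}^t$.

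Row sums give $\sigma_1(T)\le1+\sqrt{\pi/a}$. By Poisson summation, the symbol of the Toeplitz matrix $T$ is at least $\sqrt{\pi/a}\,e^{-\xi^2/(4a)}$ on $[-\pi,\pi]$. Put $\xi_0=2\sqrt{a\ln(1/\varepsilon')}$, which is less than $\pi$ for large $t$. Then
$$T\succeq\varepsilon'\sqrt{\pi/a}\;\Pi,$$
where $\Pi$ is the $t\times t$ Toeplitz matrix whose symbol is the indicator of $[-\xi_0,\xi_0]$.

We count the large eigenvalues of $\Pi$ by Landau's trace argument \cite{Landau}. The matrix $\Pi$ is a section of the orthogonal projection on $\ell^2(\mathbb Z)$ with entries $\sin(\xi_0(i-j))/(\pi(i-j))$. Hence its eigenvalues lie in $[0,1]$, $\tr\Pi=t\xi_0/\pi$, and
$$\tr(\Pi-\Pi^2)\le\sum_{j\in\mathbb Z\setminus\{0\}}\frac{\min\{|j|,t\}}{\pi^2j^2}=O(\ln t).$$
Choose $\theta>0$ with $(1-\theta)\varepsilon'>4\varepsilon$. The eigenvalues of $\Pi$ not exceeding $1-\theta$ sum to at most $\tr(\Pi-\Pi^2)/\theta$. So at least $t\xi_0/\pi-O(\ln t)$ eigenvalues exceed $1-\theta$. For large $t$, Theorem \ref{thm4}(ii) now gives
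$$\rank_\varepsilon(B)\ge\rank_{4\varepsilon}(C)\ge\frac{t\xi_0}\pi-O(\ln t)=\frac1\pi\sqrt{tL'\ln(1/\varepsilon')}-O(\ln t).$$
Letting $L'\to L$ and $\varepsilon'\to4\varepsilon$ sufficiently slowly with $t$ completes the proof.
\end{proof}

\section*{Final Remarks}

The question raised in \cite{Kal} has a two-sided answer. The doubly stochastic scaling is within a factor $t/2$ of optimal for every eigenvalue ratio at once, and it can raise the numerical rank of the auxiliary matrix from $O(\ln t)$ to order $\sqrt t$. On the other hand, for fixed $\kappa$ and $\varepsilon$, no diagonal scaling of any auxiliary matrix keeps more than $\pi^{-1}\sqrt{t\,\mu(\varepsilon)\ln\kappa}+O(1)$ of its $t$ eigenvalues above the relative level $\varepsilon$. A well-conditioned implementation of CTA at orders near $\sqrt{\kappa^+}$ therefore needs a change of basis that is not diagonal.

One range is not settled sharply. When $k$ is proportional to $t$ and $k<t-1$, Theorem \ref{thm1} determines $\mu(S_k)$ only up to a factor of at most $2+8/\ln\kappa$, since $kq\ge\tau/2$. The exact exponential rate in that range remains open.

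\end{document}
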